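# Hypothesis Selection from Discriminators: The Full Trade-off between Accuracy, Confidence, and Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypothesis selection, an algorithm receives $n$ candidate distributions and samples from an unknown distribution $P$. With probability $1-\delta$, it must return a candidate within distance $\alpha\cdot\mathsf{OPT}+\epsilon$ of $P$, where $\mathsf{OPT}$ is the distance of the best candidate. For total variation distance, recent algorithms attain $\alpha=3$ in nearly linear time by taking pointwise medians of densities. That operation has no known counterpart for Wasserstein distance or other integral probability metrics, where the basic operation is to find a *discriminator* that best separates two distributions.

We determine, up to polylogarithmic factors, how many discriminators are needed under a general integral probability metric. There is an explicit sequence $3=\alpha_0<\alpha_1<\cdots$ converging to $4$ such that, for $\alpha\in[\alpha_{t-1},\alpha_t)$ and small $\epsilon$ and $\delta$, the answer is
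$$\tilde\Theta\Big(n\cdot\min\big\{\delta^{-1/\lceil t/2\rceil},\ n^{1/t}\big\}\Big).$$
Hence the factor $4$ obtained by Aliakbarpour, Bun, and Smith (NeurIPS 2024) is exactly the best that nearly linear cost allows at high confidence. Below $4$, a polynomial dependence on $1/\delta$ is unavoidable. Our algorithm uses $O(\log(n/\delta)/\epsilon^2)$ samples and only compares pairs of candidates. Our lower bound allows any number of samples, and discriminators trained on arbitrary weighted combinations of candidates and data. We also show that deterministic pairwise algorithms have complexity $\Theta(n^{1+1/h})$ for $\alpha\in[2h+1,2h+3)$.

## 1 Introduction

Let $\mathcal H=\{H_1,\dots,H_n\}$ be a class of known distributions, and let $P$ be an unknown distribution from which we can sample. Hypothesis selection asks for a member of $\mathcal H$ whose distance to $P$ is at most $\alpha\cdot\mathsf{OPT}+\epsilon$, where $\mathsf{OPT}$ is the smallest such distance. On a large domain, the distances themselves cannot be estimated from a small sample. The classical remedy is to find, for two hypotheses, a test that best separates them, and to evaluate that test on the data [Yat85, DL01]. In total variation (TV) distance, running all $\binom n2$ tests on $s=O(\log(n/\delta)/\epsilon^2)$ samples gives $\alpha=3$ [MS08]. No smaller factor is possible with a sample size independent of the domain [BKM19, AACS26].

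A long line of work has tried to use fewer tests. Nearly linear bounds were obtained for $\alpha=9$ [AFJ+18] and then for $\alpha=5$ [ABS23]. Aliakbarpour, Bun, and Smith [ABS24] gave two further nearly linear algorithms. One has $\alpha=3$, but its cost grows polynomially in $1/\delta$; the number of tests was later improved to $\tilde O(n/\delta)$ [AACS26]. The other is polylogarithmic in $1/\delta$, but has $\alpha=4$. They asked whether the two guarantees can be combined. They also pointed out that no general method is known for raising the confidence of a learner without increasing $\alpha$.

For TV distance, with the ability to sample from the hypotheses, the two guarantees have now been combined [Zou26, AAC+26]; see also [KST26]. The new algorithms replace pairwise tests with pointwise weighted medians of the densities, which works because TV distance is a sum over domain elements. The earlier algorithms use nothing of this kind, and they apply to any distance defined by a class of tests. This leaves the following question:

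*When a distance is accessible only through the tests that witness it, how many tests are needed to achieve factor $\alpha$ with confidence $1-\delta$?*

We answer it up to polylogarithmic factors (Theorem 2). The interval $[3,4)$ splits into infinitely many regimes, each with its own exponents for $n$ and $1/\delta$. The contrast between the two algorithms of [ABS24] turns out to be inherent, and their constant $4$ is the exact point at which the polynomial dependence on $1/\delta$ disappears. Table 1 shows the first regimes.

**Selecting without densities.** Simulators and many generative models can be sampled but have no tractable density. They are commonly compared by training a classifier to tell two distributions apart [LO17], or by solving an optimal transport problem. Both are instances of an *integral probability metric* [Mül97]: the distance is the largest advantage achieved by a function in some class $\mathcal F$. Finding that function is the expensive step, so we count how often an algorithm performs it.

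**Table 1:** Discriminator calls for hypothesis selection. Earlier results are stated for TV distance in their sources. Rows marked "tight" have a matching lower bound for general $\mathcal F$. Thresholds are rounded.

| Result | $\alpha$ | Calls | Comment |
|---|---|---|---|
| [MS08] | 3 | $O(n^2)$ | deterministic |
| [ABS24] | 3 | $\tilde O(n/(\delta^3\epsilon))$ | |
| [AACS26] | 3 | $\tilde O(n/\delta)$ | |
| [ABS24] | 4 | $\tilde O(n)$ | |
| [Zou26, AAC+26] | 3 | time $O(ns)$ | TV only, uses densities |
| This work | $[3,\ 3.732)$ | $\tilde O(n\min\{\delta^{-1},n\})$ | tight |
| This work | $[3.732,\ 3.893)$ | $\tilde O(n\min\{\delta^{-1},n^{1/2}\})$ | tight |
| This work | $[3.893,\ 3.952)$ | $\tilde O(n\min\{\delta^{-1/2},n^{1/3}\})$ | tight |
| This work | $[\alpha_{t-1},\alpha_t)$ | $\tilde O(n\min\{\delta^{-1/\lceil t/2\rceil},n^{1/t}\})$ | tight |
| This work | $[2h+1,2h+3)$ | $O(n^{1+1/h})$ | tight for deterministic pairwise algorithms |

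### 1.1 Problem Setup

Let $\mathcal F$ be a class of measurable functions from a domain $\mathcal X$ to $[-1,1]$, closed under negation. For a signed measure $\mu$, write $\mu(f)=\int f\,d\mu$ and $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}\mu(f)$. The class of all $\{\pm\frac12\}$-valued functions gives TV distance. On a metric space of diameter at most $2$, the $1$-Lipschitz functions give the Wasserstein distance $W_1$. Let $\mathsf{OPT}=\min_i\|H_i-P\|_{\mathcal F}$. An algorithm has three operations:

1. It can draw a sample from $P$ or from any $H_i$.
2. It can make a *discriminator call*. It submits a linear combination $\mu$ of the hypotheses and of finitely many point masses, with arbitrary real weights. It receives a function $f\in\mathcal F$ that maximizes $\mu(f)$. The call is *pairwise* if $\mu=H_i-H_j$.
3. For a function $f$ it has received, it can evaluate $f$ at any point and obtain $H_i(f)$ for any $i$.

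We assume that the maxima exist. An instance consists of $\mathcal F$, $\mathcal H$, $P$, and a fixed rule for choosing among maximizers. For TV distance, a pairwise call returns a Scheffé set, and the third operation supplies the density comparisons and set masses used in [DL01, ABS24].

**Remark 1.** Our algorithms make only pairwise calls and sample only from $P$. They tolerate errors of a small constant times $\epsilon$ in the maximization and in the values $H_i(f)$.

**Definition 1.1** (Proper learner). An algorithm is an *$(\alpha,\epsilon,\delta)$-proper learner* if, on every instance, with probability at least $1-\delta$ it outputs $\hat H\in\mathcal H$ such that
$$\|\hat H-P\|_{\mathcal F}\le\alpha\cdot\mathsf{OPT}+\epsilon .$$

### 1.2 Main theorems

Set $\alpha_0=3$. For $t\ge1$, let $\alpha_t$ be the unique solution in $(3,4)$ of
$$(\alpha-2)^t(4-\alpha)(\alpha-1)=5-\alpha. \tag{1}$$
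This sequence increases to $4$, with $4-\alpha_t\sim 2^{-t}/3$ (Fact D.1). We first state our results informally.

**Theorem 2.** *Fix $t\ge1$ and $\alpha\in[\alpha_{t-1},\alpha_t)$. For all sufficiently small $\epsilon$ and $\delta$, the optimal worst-case number of discriminator calls of an $(\alpha,\epsilon,\delta)$-proper learner is*
$$n\cdot\min\big\{\delta^{-1/\lceil t/2\rceil},\ n^{1/t}\big\},$$
*up to factors polylogarithmic in $n/(\epsilon\delta)$. The upper bound uses $s=O(\log(n/\delta)/\epsilon^2)$ samples, pairwise calls, and $O(s)$ time per call. The lower bound holds for any finite number of samples.*

**Theorem 3.** *Fix $h\ge1$ and $\alpha\in[2h+1,2h+3)$. For sufficiently small $\epsilon$, the optimal number of calls of a learner that has no internal randomness and makes only pairwise calls is $\Theta(n^{1+1/h})$.*

Theorem 2 is made precise in Theorem 5 (Appendix A) and Theorem 6 (Appendix B). Theorem 3 is made precise in Theorem 7 (Appendix C). Corollary B.3 extends the lower bound of Theorem 2 to $W_1$, for algorithms that can evaluate densities and distances and can solve optimal transport between pairs of hypotheses. Thus the nearly linear factor-3 algorithms for TV distance have no Wasserstein analogue in this model.

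**Remark 4** (Amplifying confidence). At constant $\delta$, the factor $3$ costs $\tilde O(n)$ calls. At $\delta=1/n$, every fixed factor below $4$ costs $n^{1+\Omega(1)}$ calls. So any amplification method with polylogarithmic overhead that works for all $\mathcal F$ must degrade the factor from $3$ to at least $4$. This explains the difficulty described in [ABS24, Remark 4].

Our lower bounds are oracle bounds and are worst-case over the distance. They do not restrict algorithms that exploit the structure of one particular $\mathcal F$, as the median algorithms do. Our upper bounds hold for every $\mathcal F$, including TV distance in the access model of [ABS24].

### 1.3 Other related work

The construction of estimators from pairwise tests goes back to Le Cam [LC73]. Baraud [Bar21] develops its statistical theory for a family of losses that includes TV and Wasserstein distances. If the output may lie outside $\mathcal H$, the best factor in TV distance is $2$ [BKM19], and it can be achieved in time nearly linear in $n$ [KST26, AAC+26]. Kale, Shaeiri, and Talwar [KST26] observe that an idealized version of their method extends to other distances, while its implementation is specific to TV. If $\mathsf{OPT}$ is known in advance, nearly linearly many pairwise tests give factor $3$ at high confidence [AACS26]. Accordingly, our hard instances also hide the value of $\mathsf{OPT}$.

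Polynomial trade-offs between accuracy and queries are known for deterministic selection with imprecise comparisons [AFHN16] and for deterministic metric 1-median [Cha17]. The lower bound in Theorem 3 adapts Chang's adversary for the latter problem. The trade-off in Theorem 2 holds for randomized algorithms and needs a different construction.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, assume $n\ge2$, and identify hypotheses with their indices. We fix an index $i^*$ attaining $\mathsf{OPT}$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(n/(\epsilon\delta))$.

**Semi-distances.** For $i<j$, let $f_{ij}=f_{ji}$ be the answer to the call $H_i-H_j$. Following [ABS24], define the semi-distance $w_j(H_i)=|H_i(f_{ij})-P(f_{ij})|$. Then
$$w_j(H_i)\le\|H_i-P\|_{\mathcal F},\qquad \|H_i-H_j\|_{\mathcal F}\le w_j(H_i)+w_i(H_j).$$
Let $\hat w_j(H_i)$ be the same quantity with $P$ replaced by the empirical distribution of $s=O(\log(n/\delta)/\epsilon'^2)$ samples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all these estimates have error at most $\epsilon'$. We fix such a sample when analyzing our algorithms.

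**The two inequalities we use.** Put $u(i,j)=\hat w_j(H_i)+\epsilon'$ for $i\ne j$, and $u(i,i)=0$. Put $\rho_i=\|H_i-P\|_{\mathcal F}+2\epsilon'$ and $\rho_*=\rho_{i^*}$. For all $i,j$,
$$u(i,j)\le\rho_i,\qquad \rho_i\le\rho_j+u(i,j)+u(j,i). \tag{2}$$
Taking $j=i^*$ gives
$$\rho_i\le 2\rho_*+u(i,i^*). \tag{3}$$
A *query* to $u(i,j)$ costs one pairwise call and $O(s)$ time. For a threshold $\tau\ge0$, the *witnesses* against $x$ are the members of
$$\mathcal M_\tau(x)=\{j\in[n]:u(x,j)>\tau\}.$$
By (2), a single witness proves that $\rho_x>\tau$.

**The threshold sequence.** For $\alpha\in[3,4]$, define
$$c=\alpha-2,\qquad \kappa_0=1,\qquad \kappa_{k+1}=\frac{\kappa_k+2}{c}. \tag{4}$$
Fact D.1 shows that $\kappa_k$ increases with $k$, and that $\kappa_k\le c$ exactly when $\alpha\ge\alpha_k$. So $\alpha\in[\alpha_{t-1},\alpha_t)$ means that $\kappa_{t-1}\le c<\kappa_t$.

## 3 Overview of our techniques

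### 3.1 Background: chains of seeds

We start from the *seeds* of [ABS24]. Let $\sigma$ be a guess for $\rho_*$. A seed at level $\kappa$ is a hypothesis $x$ that has few witnesses at threshold $\kappa\sigma$ and none at threshold $(\kappa+2)\sigma$.

Suppose $\kappa\le c$. If $i^*$ is not a witness against $x$, then (3) gives $\rho_x\le\alpha\max\{\sigma,\rho_*\}$. The same bound holds if every witness $j$ has $\rho_j>\kappa'\sigma$, where $\kappa'=(\kappa+2)/c$. One therefore tries to certify this for each witness $j$, by sampling for a witness against $j$ at threshold $\kappa'\sigma$. Any $j$ for which sampling fails has very few witnesses of its own, and it becomes the candidate for the next seed. With $\tilde O(nB)$ queries, one such step shrinks the witness set by a factor $B$.

This step is Theorem 9 of [ABS24], which is applied there with $\kappa=\kappa'=2$. At $\alpha=4$ it can be repeated indefinitely. Below $4$, the levels follow (4) and exceed $c$ after $t$ steps. Emptying the witness set in $t$ steps requires $B=n^{1/t}$. The $n^{1+1/t}$ part of our upper bound thus comes from running their argument with varying levels. Our main contributions are the optimal dependence on $\delta$ and the matching lower bounds.

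### 3.2 The algorithm

The factor-3 algorithm of [ABS24] uses a different idea. If an index is a witness against only a $1/K$ fraction of the candidates, then it is unlikely to be a witness against a random one. With $K\approx1/\delta$, only the remaining, *popular* witnesses matter. Finding all of them, however, costs about $nK$ queries.

We use this idea once, in the middle of the chain, and we do not try to find all popular witnesses. Let $K=B^r$. After $r-1$ ordinary steps, at most $nB/K$ candidates remain. We can now afford about $K$ passes over them. In each pass we search briefly for a popular witness and discard the candidates it refutes. When a search fails, a typical candidate has fewer than $K/B$ popular witnesses, although it may have many unpopular ones. We keep only the popular ones.

This *pruning step* jumps from a set of size $n/B^{r-1}$ to a set of size less than $B^{r-1}$, however large $n$ is. Another $r-1$ ordinary steps empty that set. The chain has $2r-1$ steps, so we may take $r=\lceil t/2\rceil$.

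### 3.3 The lower bound

We arrange the hypotheses in layers $V_0,\dots,V_t$. A hypothesis in $V_k$ has semi-distance about $\kappa_k$ in almost all comparisons. The exceptions are a few hidden edges into $V_{k+1}$, on which its semi-distance is about $\kappa_k+2$. The hypothesis $i^*$ has no outgoing edge, and it may lie in any layer.

The recurrence (4) is exactly what makes two kinds of output unacceptable: an in-neighbor of $i^*$, and a member of $V_t$ when $i^*\in V_0$. Before it can safely output $x$, an algorithm must therefore find outgoing edges for many other vertices. We choose the edges so that this takes $\Omega(nB)$ probes whichever layer contains $x$.

It remains to make the chance of error large. In the first half of the layers, each neighborhood is a large fraction of the next layer. In the second half, the neighborhoods are small, but they all lie in a small hidden set, where we plant $i^*$. The chance of error is smallest where the two halves meet, and there it is of order $B^{-\lceil t/2\rceil}$.

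Finally, we encode the graph in a class $\mathcal F$. A small amount of slack in the encoding ensures that even a call involving all $n$ hypotheses depends on only $O(1)$ entries of the adjacency matrix.

## A The algorithm for $\alpha\in[3,4]$

Let $t\ge1$ be an integer with $\alpha\ge\alpha_{t-1}$, and let $r=\lceil t/2\rceil$. Set
$$\epsilon'=\frac{\epsilon}{12},\quad J=\Big\lceil\log_2\frac3{\epsilon'}\Big\rceil,\quad A=J(\lfloor\log_2n\rfloor+1),\quad \Lambda=\Big\lceil6\ln\frac{24tn^3A}{\delta}\Big\rceil,$$
$$B_1=\lceil n^{1/t}\rceil,\qquad B_2=\big\lceil(4A\Lambda/\delta)^{1/r}\big\rceil,\qquad B=\min\{B_1,B_2\}.$$
The algorithm follows one of two schedules.

- If $B_1\le B_2$, it uses $\ell=t$ ordinary steps.
- If $B_2<B_1$, it uses $\ell=2r-1$ steps, numbered from $0$. Step $r-1$ is a pruning step with $K=B^r$, and the others are ordinary. In this case $B^{2r-1}\le B^t<n$, so $K^2\le nB$.

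In both cases $\ell\le t$. The procedures FILTER and PRUNE appear in Sections A.1 and A.2.

**Algorithm 1** Hypothesis selection with factor $\alpha$.

```
 1: procedure SELECT
 2:   (lo, hi, x) ← (0, 3, 1)
 3:   repeat J times
 4:     σ ← (lo + hi)/2;  y ← TRY(σ)
 5:     if y = "too small" then lo ← σ else (hi, x) ← (σ, y)
 6:   return H_x

 7: procedure TRY(σ)
 8:   U ← [n]
 9:   while U ≠ ∅ do                       ▷ each iteration is an attempt
10:     C_0 ← [n]
11:     for k = 0, ..., ℓ−1 do
12:       τ ← κ_k·σ;  D ← FILTER(C_k, U, τ)
13:       if D = ∅ then out ← ⊥
14:       else if k is the pruning step then out ← PRUNE(D, τ)
15:       else out ← (x, M_τ(x)) for an arbitrary x ∈ D
16:       if out = ⊥ then return "too small" if k = 0, and x_{k−1} otherwise
17:       (x_k, C_{k+1}) ← out
18:       if max_j u(x_k, j) > τ + 2σ then
19:         U ← U ∩ M_τ(x_k);  go to Line 9
20:       if C_{k+1} = ∅ then return x_k
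21:     abort
22:   return "too small"
```

The algorithm also aborts if it exceeds $A$ attempts in total, or if a subroutine exceeds the cost stated in its lemma. On aborting, it outputs $H_1$.

**Theorem 5.** *Let $\alpha\in[\alpha_{t-1},4]$ and $\epsilon,\delta\in(0,1)$. Algorithm 1 is an $(\alpha,\epsilon,\delta)$-proper learner. It uses $s=O(\log(n/\delta)/\epsilon^2)$ samples, $O(tA\Lambda^3 nB)$ pairwise calls, and $O(tA\Lambda^3 nBs)$ time.*

For fixed $t$, this is the upper bound of Theorem 2. Taking $\alpha=4$ and $t=\lceil\log_2n\rceil$ gives $B\le2$, which recovers the $\tilde O(n)$ bound of [ABS24].

*Proof.* We use two lemmas, proved below.

**Lemma A.1.** *For nonempty $C,U\subseteq[n]$, the procedure FILTER$(C,U,\tau)$ makes $O(nB\Lambda)$ queries and returns $D\subseteq C$ such that $\rho_x>\tau$ for all $x\in C\setminus D$. Except with probability $2n2^{-\Lambda}$, every $x\in D$ satisfies*
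$$|\mathcal M_\tau(x)|<|C|/B\qquad\text{and}\qquad|\mathcal M_\tau(x)\cap U|\le|U|/2.$$

**Lemma A.2.** *Suppose $B\le K$, $K^2\le nB$, $|D|\le nB/K$, and $|\mathcal M_\tau(x)|\le n/K$ for all $x\in D$. Except with probability $4n^3e^{-\Lambda/6}+\Lambda/K$, the procedure PRUNE$(D,\tau)$ uses $O(nB\Lambda^3)$ queries and other operations and has one of two outcomes:*

- *It returns $\bot$, and $\rho_x>\tau$ for all $x\in D$.*
- *It returns $(x,C')$ with $x\in D$, $|C'|<K/B$, and $i^*\notin\mathcal M_\tau(x)\setminus C'$.*

Assume for now that none of the exceptional events in these lemmas occurs.

**Termination.** An ordinary step gives $|C_{k+1}|<|C_k|/B$. In the first schedule, this implies $|C_t|<n/B^t\le1$.

In the second schedule, $|C_{r-1}|\le n/B^{r-1}=nB/K$. By Lemma A.1, each survivor of the filter at step $r-1$ has fewer than $n/K$ witnesses. So Lemma A.2 applies and gives $|C_r|<B^{r-1}$. The remaining $r-1$ steps give $|C_{2r-1}|<1$.

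Thus Line 21 is never reached. Each execution of Line 19 at least halves $|U|$, so a call to TRY makes at most $\lfloor\log_2n\rfloor+1$ attempts. There are at most $A$ attempts in total.

**The answer "too small" implies $\rho_*>\sigma$.** We claim that $U$ always contains every $j$ with $\rho_j\le\sigma$. Suppose Line 19 removed such a $j$. Then $u(x_k,j)\le\tau$, and (2) gives
$$\rho_{x_k}\le\rho_j+u(x_k,j)+u(j,x_k)\le\tau+2\sigma.$$
But Line 18 and (2) give $\rho_{x_k}>\tau+2\sigma$, a contradiction. So the answer in Line 22 is correct.

Next, whenever $\mathrm{out}=\bot$ at step $k$, the two lemmas give
$$\rho_j>\kappa_k\sigma\quad\text{for all }j\in C_k. \tag{5}$$
Since $C_0=[n]$ and $\kappa_0=1$, the answer "too small" in Line 16 is correct as well.

**A returned hypothesis is accurate.** Suppose TRY returns $x_k$. Then $k\le t-1$, so $\kappa_k\le c$. There are two cases.

*Case 1: $i^*\notin\mathcal M_{\kappa_k\sigma}(x_k)$.* Then $u(x_k,i^*)\le c\sigma$.

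*Case 2: $i^*\in\mathcal M_{\kappa_k\sigma}(x_k)$.* Then $i^*\in C_{k+1}$, by definition for an ordinary step and by Lemma A.2 for the pruning step. So $C_{k+1}$ is nonempty, and $x_k$ was returned because step $k+1$ produced $\bot$. By (5), $\rho_*>\kappa_{k+1}\sigma$. The condition in Line 18 was false for $x_k$, so
$$u(x_k,i^*)\le(\kappa_k+2)\sigma=c\,\kappa_{k+1}\sigma<c\rho_*.$$

In either case, (3) gives $\rho_{x_k}\le\alpha\max\{\sigma,\rho_*\}$.

**The binary search.** SELECT maintains $\mathrm{lo}\le\rho_*$ and $\rho_x\le\alpha\max\{\mathrm{hi},\rho_*\}$. These hold initially because $\rho_1\le3$. At the end $\mathrm{hi}\le\mathrm{lo}+\epsilon'$, so
$$\|H_x-P\|_{\mathcal F}\le\alpha(\rho_*+\epsilon')=\alpha(\mathsf{OPT}+3\epsilon')\le\alpha\cdot\mathsf{OPT}+\epsilon.$$

**Error probability and cost.** Each subroutine uses fresh randomness, so its lemma applies conditionally on the past. Apart from the term $\Lambda/K$, the exceptional events of one attempt have total probability at most
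$$2tn2^{-\Lambda}+4n^3e^{-\Lambda/6}\le6tn^3e^{-\Lambda/6}\le\frac{\delta}{4A}.$$
In the second schedule, $\Lambda/K\le\delta/(4A)$ as well. A union bound over $A$ attempts gives $\delta/2$. An inaccurate sample accounts for the other $\delta/2$. Each attempt uses $O(t\,nB\Lambda^3)$ queries and other operations. ∎

### A.1 Filtering

FILTER$(C,U,\tau)$ draws $\lceil nB\Lambda/|C|\rceil$ indices uniformly from $[n]$ and $\Lambda$ indices uniformly from $U$, all independently. It returns those $x\in C$ for which no drawn index lies in $\mathcal M_\tau(x)$. This is the sampling step of [ABS24].

*Proof of Lemma A.1.* There are at most $nB\Lambda+n+n\Lambda$ queries. Every discarded $x$ has a witness, so $\rho_x>\tau$. If $|\mathcal M_\tau(x)|\ge|C|/B$, then $x$ survives with probability at most
$$\Big(1-\frac{|C|}{nB}\Big)^{nB\Lambda/|C|}\le e^{-\Lambda}.$$
If $|\mathcal M_\tau(x)\cap U|>|U|/2$, it survives with probability at most $2^{-\Lambda}$. A union bound over $x$ completes the proof. ∎

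### A.2 Pruning

Given a list $R$ of $K\Lambda$ hypotheses, call $j\in[n]$ *popular* if $j\in\mathcal M_\tau(x)$ for at least $\Lambda$ entries $x$ of $R$, counted with multiplicity. Testing whether $j$ is popular takes $K\Lambda$ queries. Let $\mathcal M^+(x)$ be the set of popular members of $\mathcal M_\tau(x)$.

**Algorithm 2** Finding a hypothesis with few popular witnesses.

```
 1: procedure PRUNE(D, τ)
 2:   while D ≠ ∅ do                       ▷ each iteration is a pass
 3:     R ← a list of KΛ independent uniform elements of D
 4:     repeat p = ⌈2nBΛ/K⌉ times          ▷ each iteration is a trial
 5:       draw a uniform entry x of R and a uniform j ∈ [n]
 6:       if u(x, j) > τ then
 7:         if j is popular then
 8:           D ← {y ∈ D : u(y, j) ≤ τ};  go to Line 2
 9:     repeat Λ times
10:       draw a uniform entry x of R;  compute M_τ(x) and M⁺(x)
11:       if |M⁺(x)| < K/B then return (x, M⁺(x))
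12:     abort
13:   return ⊥
```

*Proof of Lemma A.2.* The assumptions imply $K\le n$. Line 8 removes only hypotheses that have a witness, which proves the claim about $\bot$.

**Number of passes.** Consider an index that is a witness against less than a $1/(2K)$ fraction of the current $D$. Its count in $R$ is binomial with mean at most $\Lambda/2$. By the Chernoff bound, it is popular with probability at most $e^{-\Lambda/6}$. So, except with probability $ne^{-\Lambda/6}$ per pass, Line 8 removes at least a $1/(2K)$ fraction of $D$. There are then at most $I=\lceil2K\ln n\rceil+1\le2n^2$ passes.

**The final loop succeeds.** Suppose the average of $|\mathcal M^+(x)|$ over the entries of $R$ is at least $K/(2B)$. Each trial then reaches Line 8 with probability at least $K/(2Bn)$, so the pass reaches Line 9 with probability at most $e^{-\Lambda}$. If the average is smaller, Markov's inequality shows that at least half of the entries satisfy $|\mathcal M^+(x)|<K/B$. The final loop, which runs at most once, then aborts with probability at most $2^{-\Lambda}$.

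**The optimal hypothesis is not dropped.** Condition on everything before Line 9. If $i^*$ is popular, then $i^*\notin\mathcal M_\tau(x)\setminus\mathcal M^+(x)$ for every $x$. Otherwise, each draw in Line 10 has $i^*\in\mathcal M_\tau(x)$ with probability less than $1/K$. The probability that this happens for any draw is at most $\Lambda/K$.

**Cost.** In the first $I$ passes, drawing the lists costs $IK\Lambda=O(K^2\Lambda\log n)=O(nB\Lambda^2)$. Line 8 costs at most $I\cdot nB/K=O(nB\Lambda)$ in total.

There are at most $Ip=O(nB\Lambda^2)$ trials. Given the past, each trial triggers a popularity test with probability at most $1/K$, because $|\mathcal M_\tau(x)|\le n/K$. The number of tests is therefore dominated by a binomial variable with mean $Ip/K\ge\Lambda$. Except with probability $e^{-\Lambda/3}$, there are at most $2Ip/K$ tests, which cost $2Ip\Lambda=O(nB\Lambda^3)$. The final loop costs at most $\Lambda(n+(n/K)K\Lambda)=O(n\Lambda^2)$.

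The exceptional probabilities sum to at most
$$I\big(ne^{-\Lambda/6}+e^{-\Lambda}\big)+2^{-\Lambda}+e^{-\Lambda/3}+\frac\Lambda K\le4n^3e^{-\Lambda/6}+\frac\Lambda K.\qquad∎$$

## B The matching lower bound

**Theorem 6.** *For every $t\ge1$ and $\alpha\in[\alpha_{t-1},\alpha_t)$, there are constants $\epsilon_\alpha,\gamma_\alpha>0$ such that the following holds. If $n\ge t+1$, $\epsilon\le\epsilon_\alpha$, and $\delta\le1/(5(t+1))$, then every $(\alpha,\epsilon,\delta)$-proper learner makes at least*
$$\gamma_\alpha\, n\min\big\{\delta^{-1/\lceil t/2\rceil},\ n^{1/t}\big\}$$
*discriminator calls in the worst case.*

*Proof.* We reduce from the following *layered game*. The set $[n]$ is publicly divided into layers $V_0,\dots,V_t$. The layers $V_0,\dots,V_{t-1}$ have size $N$, and $V_t$ has size at least $N$. An input consists of a directed graph whose edges go from one layer to the next, together with a secret vertex $i^*$ that has no outgoing edge. A player *probes* ordered pairs to learn whether they are edges, and then outputs a vertex $x$. The player *loses* if $x\to i^*$ is an edge, or if $x\in V_t$ and $i^*\in V_0$. Let $r=\lceil t/2\rceil$.

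**Lemma B.1.** *Let $B\ge1$ be an integer such that $B^t$ divides $N$. Every randomized player that makes at most $NB/8$ probes loses on some input with probability at least $B^{-r}/(4(t+1))$.*

**Lemma B.2.** *There is $\eta>0$, depending only on $\alpha$, with the following property. For $\epsilon\le\eta/8$, an $(\alpha,\epsilon,\delta)$-proper learner with $Q$ calls yields a player that makes at most $16Q/\eta^2$ probes and loses with probability at most $\delta$ on every input.*

Take
$$B=\Big\lfloor\min\Big\{\big(n/(t+1)\big)^{1/t},\ \big(5(t+1)\delta\big)^{-1/r}\Big\}\Big\rfloor\ge1,$$
and let $N$ be the largest multiple of $B^t$ that is at most $n/(t+1)$. Then $B^{-r}/(4(t+1))\ge5\delta/4$, so the two lemmas force $Q>\eta^2NB/128$. The theorem follows because
$$N\ge\frac{n}{2(t+1)},\qquad B\ge\frac{\min\{n^{1/t},\delta^{-1/r}\}}{10(t+1)}.\qquad∎$$

### B.1 The layered game

*Proof of Lemma B.1.* We give a distribution on inputs under which every deterministic player loses with the stated probability. Averaging over the player's coins then proves the lemma.

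**A random graph.** Let $V'_k=V_k$ for $k<t$, and let $V'_t$ consist of $N$ vertices of $V_t$. Define
$$m_k=\begin{cases}N/B^k,&0\le k\le r,\\ B^{t-k},&r<k\le t.\end{cases}$$
Each $m_k$ divides $N$. Also, $Bm_k$ divides $m_{k-1}$ for $1\le k\le t$. Indeed, the two are equal unless $k=r+1$, and in that case $B^{t-r}$ divides $N/B^r$.

Split $V'_k$ into $m_k$ *blocks* of size $L_k=N/m_k$. For each $k\ge1$, color the $m_{k-1}$ blocks of $V_{k-1}$ with $Bm_k$ colors, using each color equally often. Each vertex takes the color of its block. The blocks and colors are public.

For each color $a$ of $V_{k-1}$ and each block $b$ of $V'_k$, choose a vertex $\psi_k(a,b)$ uniformly from $b$. All choices are independent. The graph $G$ has an edge from every vertex of color $a$ to $\psi_k(a,b)$, for every $b$. Thus every vertex of $V_{k-1}$ has exactly one out-neighbor in each block of $V'_k$.

**Planting $i^*$.** Let $T_0=V_0$. For $k\ge1$, let $T_k$ be the set of vertices in $V'_k$ that have an incoming edge. There are $Bm_k^2$ variables $\psi_k(a,b)$, so $|T_k|\le\min\{N,Bm_k^2\}$. Use the first bound for $k\le r$. Use the second for $k>r$, where $Bm_k\le B^{t-r}\le B^r$. This gives
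$$m_k/|T_k|\ge B^{-r}\qquad(0\le k\le t). \tag{6}$$
Choose a layer $k$ uniformly from $\{0,\dots,t\}$, and choose $i^*$ uniformly from $T_k$. The input is $(G^*,i^*)$, where $G^*$ is $G$ with the edges leaving $i^*$ deleted.

**The player finds few edges.** First run the player on $G$, before $i^*$ is chosen. A probe from $V_{k-1}$ to $V'_k$ is a guess at the value of one variable $\psi_k(a,b)$. All other probes are answered "no."

Fix one variable $\psi=\psi_k(a,b)$ and condition on all the others. As long as its guesses at $\psi$ are wrong, the player follows a fixed sequence of distinct guesses, say of length $g\le L_k$. It finds $\psi$ with probability $g/L_k$. Its expected number of guesses at $\psi$ is at least
$$\frac{(1+\dots+g)+(L_k-g)g}{L_k}\ge\frac g2.$$
Hence the probability of finding $\psi$ is at most $2/L_k$ times the expected number of guesses at $\psi$.

Call a color *exposed* if some probe from a vertex of that color is answered "yes." Let $q_k$ count the probes from $V_{k-1}$ to $V'_k$. The expected fraction of colors of $V_{k-1}$ that are exposed is at most
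$$\frac{2\,\mathbf E[q_k]}{L_k\cdot Bm_k}=\frac{2\,\mathbf E[q_k]}{NB}.$$
These bounds sum over $k$ to at most $1/4$. By Markov's inequality, with probability at least $1/2$, no layer has more than half of its colors exposed. Fix a graph $G$ for which this holds, and let $x$ be the output on $G$.

**The output often loses.** Call a vertex *unchecked* if it lies in $V_t$ or its color is not exposed. If $i^*$ is unchecked, then every probe from $i^*$ was answered "no" on $G$. The run on $G^*$ is then identical and also outputs $x$.

*Case 1: $x\in V_{k-1}$ for some $1\le k\le t$.* The vertex $x$ has $m_k$ out-neighbors, one in each block of $V'_k$. If $k<t$, each color occurs equally often among them, so at least half of them are unchecked. If $k=t$, all of them are unchecked. The player loses whenever $i^*$ is one of these vertices.

*Case 2: $x\in V_t$.* Put $k=0$. At least $N/2=m_0/2$ vertices of $V_0$ are unchecked, and the player loses whenever $i^*$ is one of them.

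In both cases, (6) bounds the conditional probability of losing from below by
$$\frac1{t+1}\cdot\frac{m_k/2}{|T_k|}\ge\frac{B^{-r}}{2(t+1)}.$$
Multiplying by $1/2$ completes the proof. ∎

### B.2 From graphs to distributions

*Proof of Lemma B.2.* For $\eta\in(0,1/3)$, define
$$\theta=1-\eta,\qquad\lambda_0=1,\qquad\lambda_{k+1}=\frac{\lambda_k+2-3\eta}{c}.$$
As $\eta\to0$, we have $\lambda_t\to\kappa_t>c$. Fix $\eta$ small enough that $\lambda_t\ge c+\eta$. Induction gives $1\le\lambda_k\le\kappa_k$. Since $\kappa_t\le(c+2)/c\le3$, all of $\lambda_0,\dots,\lambda_t$ lie in $[1,3]$. By construction,
$$\lambda_k+2\theta+2\lambda_{k+1}=\alpha\lambda_{k+1}+\eta,\qquad\lambda_t+2\ge\alpha+\eta. \tag{7}$$
Write $\lambda(i)=\lambda_k$ for $i\in V_k$.

**The instance.** Given an input of the game, we define three families of vectors $g=(g_0,g_1,\dots,g_n)$. Coordinate $0$ will correspond to $P$.

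1. *Star vectors.* For each $\beta\in\{\pm1\}$ and $\xi\in\{\pm1\}^n$, take $g_0=\beta$ and $g_i=\beta+\xi_i\lambda(i)$.
2. *Edge vectors.* For distinct $x,y\in[n]$, define $e^{xy}$ by
$$e^{xy}_x=\lambda(x)+\theta,\qquad e^{xy}_y=-\lambda(y)-\theta,\qquad e^{xy}_0=-\theta,$$
with all other coordinates zero. Include $e^{xy}$ when $x\to y$ is an edge.
3. *Hidden vectors.* Take each edge vector $e^{xi^*}$ that was included. Take also the star vector with $\beta=1$, $\xi_{i^*}=-1$, and all other $\xi_i=1$. For each such $g$, include a copy in which coordinate $0$ is changed to $g_{i^*}-\lambda(i^*)$.

All coordinates lie in $[-7,7]$. Let $\mathcal X=\{0,\dots,n\}\times[0,1]$. Let $P$ be uniform on $\{0\}\times[0,1]$, and let $H_i$ be uniform on $\{i\}\times[0,1]$. The class $\mathcal F$ consists of all functions into $[-1,1]$ that agree, outside a finite set, with $(i,v)\mapsto g_i/7$ or its negation, for some listed $g$. Then
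$$7\,\|H_i-P\|_{\mathcal F}=\max_g|g_i-g_0|.$$

**A losing output is inaccurate.** Every star vector and every hidden vector has $|g_{i^*}-g_0|=\lambda(i^*)$. An included edge vector $e^{xy}$ has $x\ne i^*$, because $i^*$ has no outgoing edge. It therefore gives $\lambda(i^*)$ if $y=i^*$, and $\theta<\lambda(i^*)$ otherwise. Hence $\mathsf{OPT}\le\lambda(i^*)/7$.

If $x\to i^*$ is an edge, the hidden copy of $e^{xi^*}$ and (7) give
$$7\,\|H_x-P\|_{\mathcal F}\ge\lambda(x)+2\theta+2\lambda(i^*)=\alpha\lambda(i^*)+\eta.$$
If $x\in V_t$ and $i^*\in V_0$, the hidden copy of the star vector and (7) give
$$7\,\|H_x-P\|_{\mathcal F}\ge\lambda_t+2\ge\alpha\lambda(i^*)+\eta.$$
In both cases, $\|H_x-P\|_{\mathcal F}\ge\alpha\cdot\mathsf{OPT}+\eta/7>\alpha\cdot\mathsf{OPT}+\epsilon$.

**Answering a call.** Suppose a call puts weights $a=(a_1,\dots,a_n)$ on the hypotheses, and further weights on finitely many distinct points. The hypotheses have no atoms, so the two parts can be optimized separately. At each submitted point, we set $f$ to the sign of its weight. Elsewhere, we must choose $g$ to maximize $|\langle a,g\rangle|$, where $\langle a,g\rangle=\sum_{i\ge1}a_ig_i$, and take the appropriate sign.

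Each hidden vector agrees on $[n]$ with a star vector or an included edge vector, so it is never needed. The best star vector achieves
$$S(a)=\Big|\sum_ia_i\Big|+\sum_i\lambda(i)|a_i|.$$
Call an ordered pair $(x,y)$ *relevant* if $|\langle a,e^{xy}\rangle|>S(a)$. This condition does not depend on the graph. If some relevant pair is an edge, the oracle uses the best such edge vector. Otherwise it uses the best star vector. Ties are broken in a fixed public order. The answer is an exact maximizer, and it is determined by the call and by which relevant pairs are edges.

**Few pairs are relevant.** For a relevant pair $(x,y)$, put
$$m=|a_x|+|a_y|,\qquad z=\Big|\sum_ia_i\Big|+\sum_{i\ne x,y}|a_i|.$$
Since all $\lambda(i)\ge1$,
$$\lambda(x)|a_x|+\lambda(y)|a_y|+z\ \le\ S(a)\ <\ |\langle a,e^{xy}\rangle|\ \le\ \lambda(x)|a_x|+\lambda(y)|a_y|+\theta m.$$
So $z<\theta m$. The triangle inequality gives $z\ge|a_x+a_y|\ge\big||a_x|-|a_y|\big|$. Also $\|a\|_1\le m+z<2m$. Therefore
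$$\min\{|a_x|,|a_y|\}\ge\frac{m-z}{2}>\frac{\eta m}2>\frac{\eta\|a\|_1}{4}.$$
At most $4/\eta$ coordinates of $a$ are this large, so at most $16/\eta^2$ pairs are relevant.

**The simulation.** The distributions $P,H_1,\dots,H_n$ do not depend on the input, so the player generates all samples itself. For each call, it probes the relevant pairs. It then knows the returned function completely and can answer all later evaluations of it. It outputs what the learner outputs, and it loses only if the learner fails. ∎

### B.3 Wasserstein distance

**Corollary B.3.** *Consider selection under $W_1$ on finite metric spaces of diameter at most $2$. Suppose a learner makes only pairwise calls, which return optimal Kantorovich potentials. It may also evaluate the densities of the hypotheses and query the distance between any two points. If its number of distance queries is bounded independently of the size of the space, then the lower bound of Theorem 6 applies to it.*

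*Proof.* Let $S$ bound the number of distance queries, and fix an integer $Z>4S/\delta$. Using the vectors of Section B.2, define
$$d(i,j)=\max_g|g_i-g_j|/7\qquad\text{on }\{0,\dots,n\}.$$
This is a metric of diameter at most $2$, since the star vectors separate all pairs.

Choose independent uniform permutations $\pi_0,\dots,\pi_n$ of $[Z]$. On $\{0,\dots,n\}\times[Z]$, let the distance between $(i,v)$ and $(j,v')$ be $d(i,j)$ if $\pi_i(v)=\pi_j(v')$, and $2$ otherwise. The resulting metric space consists of $Z$ copies of $d$ at mutual distance $2$. Let $H_i$ be uniform on $\{i\}\times[Z]$, and let $P=H_0$.

Transporting mass within each copy shows that $W_1(H_i,H_j)\le d(i,j)$. The functions $(i,v)\mapsto\pm g_i/7$ are $1$-Lipschitz, so equality holds. The pairwise answers of Section B.2 are therefore optimal potentials, and losing outputs remain inaccurate.

Simulate the learner as before, answering $2$ to every distance query between distinct points. The simulated run is independent of the permutations, so each such answer is wrong with probability at most $1/Z$. The simulated and real runs thus differ with probability at most $S/Z<\delta/4$. The player loses with probability less than $5\delta/4$ on every input, which is all that the proof of Theorem 6 requires. ∎

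## C Deterministic algorithms

**Theorem 7.** *Fix an integer $h\ge1$.*

1. *For all $\epsilon,\delta\in(0,1)$, there is a deterministic $(2h+1,\epsilon,\delta)$-proper learner that uses $O(h^2\log(n/\delta)/\epsilon^2)$ samples and at most $hn\lceil n^{1/h}\rceil$ pairwise calls, made in $h$ rounds.*
2. *If $\alpha<2h+3$, $\epsilon<1-\alpha/(2h+3)$, and $\delta<1$, then every deterministic $(\alpha,\epsilon,\delta)$-proper learner that makes only pairwise calls needs $\Omega(n^{1+1/h})$ of them.*

*Proof.* **Upper bound.** Take $\epsilon'=\epsilon/(4h+2)$ and $b=\lceil n^{1/h}\rceil$. Place the hypotheses at the leaves of a tree in which all leaves have depth $h$ and every node has at most $b$ children. Each leaf is its own winner. At an internal node, score each child's winner $x$ by $\max_ju(x,j)$, where $j$ ranges over *all leaves* below that node. A candidate of least score wins. Each level takes one round and at most $bn$ queries.

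We claim that the winner at the ancestor of $i^*$ of height $k$ has $\rho\le(2k+1)\rho_*$. This is clear for $k=0$. Let $x$ and $y$ be the winners at heights $k$ and $k-1$ on this path. The value $u(x,i^*)$ is at most the score of $x$. That is at most the score of $y$, which is at most $\rho_y$ by (2). By (3) and induction,
$$\rho_x\le2\rho_*+\rho_y\le(2k+1)\rho_*.$$
At the root, this gives distance at most $(2h+1)\mathsf{OPT}+\epsilon$.

**Lower bound.** We adapt the adversary of [Cha17]. For large $n$, let $\Delta=\lfloor(n/3)^{1/h}\rfloor-2$. Suppose the learner makes $Q\le n\Delta/(4h)$ calls. The domain is $\{0,\dots,n\}$. The distribution $P$ is the point mass at $0$, and $H_i$ is the point mass at $i$, so samples supply no randomness.

The adversary keeps a graph $G$ on $[n]$, initially complete. Initially all vertices are *open* and no edge is *frozen*. Put
$$d_G(i,j)=2\min\{\operatorname{dist}_G(i,j),\,h+1\}.$$
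Repeated calls receive their earlier answers. A new call $H_x-H_y$ is handled as follows.

1. Set $g_i=d_G(i,y)$ for $i\in[n]$. Let $g_0$ be the midpoint of the range of $g$ on the open vertices. Return $g/(2h+3)$.
2. If $\operatorname{dist}_G(x,y)\le h$, freeze the edges of one shortest path from $x$ to $y$.
3. Close every open vertex that has at least $\Delta$ frozen edges, and delete its unfrozen edges.

At most $hQ$ edges are frozen, so at most $2hQ/\Delta\le n/2$ vertices are ever closed. A path adds at most two frozen edges at a vertex, so no vertex has more than $\Delta+1$ frozen edges. The open vertices always form a clique. Hence each answer satisfies $|g_0-g_i|\le1$ for every $i$ that is open at the time.

When the learner outputs $\hat x$, let $G'$ be the graph of frozen edges. At most $(\Delta+2)^h\le n/3$ vertices lie within $h$ steps of $\hat x$ in $G'$. Choose a vertex $i^*$ that is still open and is not one of them. Extend $d_{G'}$ to a metric $d$ on $\{0,\dots,n\}$ by setting $d(0,i)=1+d_{G'}(i^*,i)$. Let $\mathcal F$ consist of the functions into $[-1,1]$ that are $1$-Lipschitz for $d/(2h+3)$.

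Distances only increased during the run, so every answer $g$ is $1$-Lipschitz for $d$ on $[n]$. Since $i^*$ was always open, we also have
$$|g_0-g_i|\le1+d(i^*,i)=d(0,i).$$
Thus every returned function belongs to $\mathcal F$. The distance between a queried pair never changed after the call, because it was either preserved by a frozen path or already maximal. So every answer was a maximizer.

In this instance $\mathsf{OPT}=1/(2h+3)$, while $\|H_{\hat x}-P\|_{\mathcal F}=1>\alpha\cdot\mathsf{OPT}+\epsilon$. The learner fails with certainty. ∎

## D Facts about the thresholds

**Fact D.1.** *For $c\in[1,2]$, the sequence $\kappa_k$ in (4) is strictly increasing. For each $t\ge1$, Equation (1) has a unique root $\alpha_t\in(3,4)$. For $t\ge0$ and $\alpha\in[3,4]$, we have $\kappa_t\le c$ if and only if $\alpha\ge\alpha_t$. The sequence $\alpha_t$ is strictly increasing, and $4-\alpha_t\sim2^{-t}/3$.*

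*Proof.* We have $\kappa_1=3/c>\kappa_0$, and the map $\kappa\mapsto(\kappa+2)/c$ is strictly increasing. This proves the first claim.

For fixed $t$, the function $\kappa_t(c)-c$ is continuous and strictly decreasing in $c$. It equals $2t$ at $c=1$ and $-2^{-t}$ at $c=2$. So it has a unique zero $c_t\in[1,2)$, and $\kappa_t\le c$ exactly when $c\ge c_t$. Here $c_0=1$, and $c_{t+1}>c_t$ because $\kappa_{t+1}>\kappa_t$.

Induction on $t$ gives $(c-1)\kappa_t=2-(3-c)c^{-t}$. For $c>1$, the equation $\kappa_t=c$ is therefore equivalent to
$$c^t(2-c)(c+1)=3-c.$$
This is (1) with $\alpha=c+2$, so $\alpha_t=c_t+2$.

For $t\ge1$ we have $c_t\ge c_1=\sqrt3$, so the displayed equation gives $2-c_t\le3^{-t/2}$. It follows that $(c_t/2)^t\to1$. Substituting this back gives $2^t(2-c_t)\to1/3$. ∎
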